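\documentclass{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\among}{\textsc{Among}}
\newcommand{\filter}{\textsc{DomFilter}}
\newcommand{\scope}{\operatorname{Scope}}
\newcommand{\range}{\operatorname{Range}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\hyp}{\mathrm{FPT}\neq\mathrm{W}[1]}

\title{Total Unimodularity or Bounded Rank-Width: Dichotomies for Closed Families of\\ Among Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
An among constraint bounds how many variables of a given set, its scope, take a value in another set, its range. Dalmau asked for which sets of conjunctions of among constraints domain filtering can be done in polynomial time. Assuming $\hyp$, we answer this question for every recursively enumerable set that is closed under changing bounds, cloning variables, and joining two instances through a bound on the sum of two counts. Such a set is tractable if and only if its matrices are all totally unimodular or have bounded rank-width. Under the same assumption, over a fixed domain with at least four values, a recursively enumerable class of scope hypergraphs closed under cloning is tractable if and only if it has bounded rank-width. This fails for three values. Under similar closure conditions we also classify simultaneous restrictions on scopes and ranges. The main tool turns a grid minor over a finite field into an exact linear construction over the integers.
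\end{abstract}

\section{Introduction}

Many global constraints are statements about counts. The constraint $\among(S,R,\ell,u)$, which goes back to \cite{BC}, requires that at least $\ell$ and at most $u$ of the variables in the {\em scope} $S$ take a value in the {\em range} $R$. The all-different, global cardinality (GCC) and sequence constraints are conjunctions of among constraints (CACs). To propagate such a conjunction as a whole, a solver has to find the values that occur in no solution. This task is called {\em domain filtering}, and it is NP-hard in general \cite{Regin}.

Dalmau \cite{Dalmau} set the goal of characterizing the sets of CACs for which domain filtering is polynomial. He showed that one-sided restrictions explain little. If only the scopes are restricted, and the domain may grow, then bounded tree-width is essentially the only tractable case. If only the ranges are restricted, then every non-trivial case is NP-hard. He then observed that total unimodularity is a sufficient condition, and gave a flow algorithm for the special case of network matrices. His characterization theorems determine when this algorithm applies to certain families. They leave open whether the other families are hard.

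The present paper proves a converse. We consider sets of CACs in which the bounds are unrestricted and which are closed under two operations. {\em Cloning} replaces a variable by a block of copies, and allows the values in the block to be counted. It reflects the fact that a global constraint has no fixed arity. {\em Joining} links two independent instances by a bound on the sum of two counts, one from each. We show that, unless $\mathrm{FPT}=\mathrm{W}[1]$, a recursively enumerable set of this kind is tractable exactly when its matrices are all totally unimodular or have bounded rank-width (Theorem~\ref{th:closed}). The two reasons for tractability do not mix: once the rank-width is unbounded, a single instance that is not totally unimodular makes the set hard.

We also return to restrictions on the scopes alone, now over a fixed domain. With four or more values joins are not needed: under the same assumption, a recursively enumerable class of scope hypergraphs closed under cloning is tractable exactly when it has bounded rank-width (Theorem~\ref{th:scope}). Four is the least number of values for which this holds. Finally, we classify pairs formed by a class of scope hypergraphs and a class of range hypergraphs. If the number of ranges is bounded, we assume that the scope class is recursively enumerable and closed under cloning and joins (Theorem~\ref{th:few}). If it is unbounded, we only need closure of the scope class under cloning and of the range class under deleting values (Theorem~\ref{th:many}).

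The algorithms on the tractable side are essentially known, and our contribution is to show that under these conditions there are no other tractable cases. Cohen, Jeavons, Thorstensen and \v{Z}ivn\'y \cite{CJTZ} solved counting constraints over bounded domains when the tree-width is bounded after merging variables that lie in the same scopes. Cooper and \v{Z}ivn\'y \cite{CZ} treated laminar and cross-free families of counts. Cunningham and Geelen \cite{CG} gave a pseudo-polynomial algorithm for integer programs with non-negative matrices of bounded branch-width, and Eiben, Ganian, Knop and Ordyniak \cite{EGKO} gave one for bounded clique-width and polynomially bounded domains. The lower bounds in \cite{EGKO,FPRS} use matrices designed by the reduction. Here the matrices are imposed by the class.

This is the situation of Grohe's theorem \cite{Grohe}, and we follow his plan of searching the class for a grid and encoding a clique problem in it. The appropriate grid theorem is the one for matroids \cite{GGW}, whose connection with rank-width is due to Oum \cite{Oum}. It holds over finite fields, whereas counts are integers, and over the integers the wires of the grid may all interfere with each other. We remove the interference by placing multipliers at the crossings. The multipliers have to solve a linear system, and the grid certifies that this system is non-singular. Cancelling interference by a choice of multipliers is an idea familiar from wireless relay networks (see \cite{RW}).

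The algorithms are proved correct in Appendix A. The proofs of Theorems \ref{th:few} and \ref{th:many} are in Appendix B.

\section{Preliminaries}

We write $[a,b]$ for an interval of integers. A CAC, or {\em instance}, is a tuple $I=(V,D,L,\mathcal C)$. Here $V$ is a non-empty set of variables, $D$ is a set of values, each $v\in V$ has a non-empty list $L(v)\subseteq D$, and $\mathcal C$ is a set of constraints $\among(S,R,\ell,u)$ with $S\subseteq V$, $R\subseteq D$ and integer {\em bounds} $\ell,u$. Under an assignment, the {\em count} of the constraint is the number of variables of $S$ with a value in $R$. A {\em solution} gives each variable a value from its list so that every count lies within its bounds. Replacing $R$ by $D\setminus R$ and adjusting the bounds gives an equivalent constraint.

For a set $\mathcal I$ of instances, $\filter(\mathcal I)$ is the problem of finding, given $I\in\mathcal I$, all pairs $(v,d)$ such that no solution maps $v$ to $d$. Solving it decides, in particular, whether $I$ has a solution.

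A hypergraph $H$ has a non-empty set $V(H)$ of nodes and a set $E(H)$ of hyperedges. Its incidence matrix has a row for each hyperedge and a column for each node, and we attribute properties of this matrix to $H$. Two sets {\em cross} if they intersect and neither contains the other. A family with no crossing pair is {\em laminar}. For a class $\mathcal S$ of hypergraphs, $\scope(\mathcal S)$ consists of the instances for which some $H\in\mathcal S$ has node set $V$ and has every scope as a hyperedge. We define $\range(\mathcal R)$ in the same way, using $D$ and the ranges.

The {\em matrix} $A(I)$ of an instance is defined as follows. Let $d_v$ be the first value in $L(v)$. There is a column $(v,d)$ for each $v\in V$ and $d\in L(v)\setminus\{d_v\}$. A constraint with scope $S$ and range $R$ gives the row with entries
\[
\mathbf 1_S(v)\,\bigl(\mathbf 1_R(d)-\mathbf 1_R(d_v)\bigr).
\]
In addition, each variable $v$ gives the row with $-1$ in the columns $(v,d)$ and $0$ elsewhere. The solutions of $I$ correspond to the $0/1$ vectors $x$ for which $A(I)x$ lies in a certain box with integer corners. The matrix does not depend on the bounds. It is {\em totally unimodular} if all its square submatrices have determinant $0$ or $\pm1$.

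\begin{example}
If all lists are $\{0,1\}$ and all ranges are $\{1\}$, then $A(I)$ is the incidence matrix of the scopes with some negated unit rows added.
\end{example}

Our lower bounds under $\hyp$ are reductions from the W[1]-complete problem of deciding whether a graph $G$ on $[1,n]$ has a $k$-clique \cite{FG}. They run in time $f(k)n^{O(1)}$ with $f$ computable. We may assume that $G$ has an edge and, by adding universal vertices, that $k\geq3$ is odd.

\section{Rank-width and crossbars}\label{sec:crossbar}

Let $A$ be a matrix with entries in $\{-1,0,1\}$, row set $E$ and column set $F$. The elements of the disjoint union $F\cup E$ are its {\em coordinates}. Put
\[
\Lambda(A)=\{(x,Ax)\mid x\in\Z^F\},\qquad \Lambda_\Q(A)=\{(x,Ax)\mid x\in\Q^F\}.
\]
Each coordinate is an integer linear form in $x$. Reduced modulo $3$, these forms represent a matroid $\mathcal M(A)$ on $F\cup E$. Its connectivity function is
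\[
X\longmapsto \rk A[E\cap X,F\setminus X]+\rk A[E\setminus X,F\cap X],
\]
with ranks taken over $\mathrm{GF}(3)$. We call these two submatrices the {\em cut matrices} of $X$. A {\em decomposition} is a tree of maximum degree three whose leaves are the coordinates. Each edge of the tree divides the coordinates in two, and the width of the decomposition is the largest connectivity of such a division. The {\em rank-width} of $A$ is the least width of a decomposition. Up to an additive convention, it is the branch-width of $\mathcal M(A)$.

A cut matrix has bounded rank exactly when it has a bounded number of distinct rows. Hence it makes no difference to boundedness whether ranks are taken over $\mathrm{GF}(3)$, over $\Q$ or, for $0/1$ matrices, over $\mathrm{GF}(2)$. In particular, a class of hypergraphs has bounded rank-width exactly when its incidence graphs have bounded rank-width, or equivalently bounded clique-width, in the usual sense \cite{OS}.

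The next lemma collects the algorithms that we need.

\begin{lemma}\label{le:alg}
Fix $w$ and $s$. Domain filtering is polynomial on each of the following sets:
\begin{enumerate}
\item[(a)] instances whose matrix is totally unimodular;
\item[(b)] instances whose matrix has rank-width at most $w$;
\item[(c)] instances with at most $s$ distinct ranges whose scopes form a hypergraph of rank-width at most $w$;
\item[(d)] instances with laminar scopes in which any two ranges are equal or disjoint.
\end{enumerate}
\end{lemma}

We now describe what large rank-width provides. Let $k\geq3$ be odd, and put $m=\binom k2$ and $\tau(k)=k+km+m$. A {\em $k$-crossbar} in $A$ consists of three disjoint sets of coordinates $X$, $Z$, $Y$ of sizes $k$, $km$, $m$, two further sets of coordinates $P_1,P_2$, and rational matrices $U,W$, such that:
\begin{enumerate}
\item[(C1)] Each $\xi\in\Q^X$ extends to a unique vector of $\Lambda_\Q(A)$ that vanishes on $P_1$. The restriction of this vector to $Z$ is $U\xi$.
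\item[(C2)] Each $\zeta\in\Q^Z$ extends to a unique vector of $\Lambda_\Q(A)$ that vanishes on $P_2$. The restriction of this vector to $Y$ is $W\zeta$.
\item[(C3)] The linear map $\delta\mapsto W\diag(\delta)U$ is a bijection from $\Q^Z$ to $\Q^{Y\times X}$.
\end{enumerate}
The $\tau(k)$ elements of $X\cup Z\cup Y$ are the {\em terminals}. Informally, a first vector carries the input from $X$ to $Z$, each element of $Z$ multiplies what it receives by a constant, and a second vector carries the result to $Y$. By (C3), every linear map can be obtained in this way.

\begin{lemma}\label{le:crossbar}
For every $g$ there is a $w$ with the following property. Every matrix $A$ with entries in $\{-1,0,1\}$ and rank-width at least $w$ has a set $C$ of $g$ coordinates such that, for every odd $k\geq3$, any $\tau(k)$ elements of $C$ are the terminals of a $k$-crossbar.
\end{lemma}

\begin{proof}
Geelen, Gerards and Whittle \cite{GGW} proved that, for every finite field and every planar graph, each matroid of sufficiently large branch-width that is representable over the field has the cycle matroid of the graph as a minor. We apply this to $\mathcal M(A)$ and the grid with $2g$ rows and $g$ columns. Let $C$ consist of the $g$ edges that join the upper half of the grid to the lower half.

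Take $\tau(k)$ elements of $C$ and divide them, from left to right, into groups $0,\dots,k$. Group $0$ has $m$ edges and every other group has $m+1$. For $a\geq1$, call the first edge of group $a$ by the name $x_a$. In each group $a\geq0$, name the $m$ remaining edges $z_{a1},\dots,z_{am}$, from left to right if $a$ is even and from right to left if $a$ is odd. Put
\[
X=\{x_a\mid a\geq1\},\qquad Z=\{z_{ab}\mid a\geq1\},\qquad Y=\{z_{0b}\mid b\in[1,m]\}.
\]

We use two minors of the grid. For the first, in each group $a\geq1$ contract the horizontal path through the upper ends of its edges and the horizontal path through their lower ends. Delete all remaining edges outside $X\cup Z$. We get a matroid $\mathcal M_1$ with basis $X$, in which $z_{ab}$ is parallel to $x_a$.

For the second, pair $z_{ab}$ with $z_{a+1,b}$, where the first index is taken modulo the even number $k+1$. Assign the pair to the upper half if $a$ is even and to the lower half if $a$ is odd. Since the order is reversed from one group to the next, any two pairs in the same half are nested or lie side by side. So the pairs of a half can be connected by vertex-disjoint paths in that half: for a pair in columns $i<j$, move $j-i$ rows away from the middle, go across, and come back. This gives $m$ disjoint cycles, the $b$th of which meets $C$ in $\{z_{0b},\dots,z_{kb}\}$. Delete the edges outside the cycles and contract the edges of the cycles outside $C$. We get a matroid $\mathcal M_2$ on $Y\cup Z$ with basis $Z$, in which the fundamental circuit of $z_{0b}$ is $\{z_{0b},\dots,z_{kb}\}$.

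Next we lift these minors to $\Q$. Every minor is obtained by contracting an independent set and deleting a coindependent set \cite[Lemma 3.3.2]{Oxley}. Let $P_1$ be the set contracted for $\mathcal M_1$. Then $P_1\cup X$ is a basis of $\mathcal M(A)$, so its forms make up a square integer matrix whose determinant is not divisible by $3$. They are therefore a basis over $\Q$ too, which gives (C1) for some matrix $U$. By Cramer's rule the entries of $U$ have denominators prime to $3$, and modulo $3$ their supports give the fundamental circuits of $\mathcal M_1$. The same argument for $\mathcal M_2$ gives $P_2$, $W$ and (C2). Thus, modulo $3$,
\[
U_{z_{ab},x_{a'}}\not\equiv0\iff a=a',\qquad W_{z_{0b'},z_{ab}}\not\equiv0\iff b=b'.
\]
The map in (C3) sends the unit vector of $z_{ab}$ to the matrix with entries $W_{z_{0b'},z_{ab}}U_{z_{ab},x_{a'}}$. Modulo $3$ this matrix has exactly one non-zero entry, at $(z_{0b},x_a)$. So the $km\times km$ matrix of the map is non-singular modulo $3$, and hence over $\Q$. \qed
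\end{proof}

Whether given sets form a crossbar is decidable by linear algebra. Consequently, in a recursively enumerable class of unbounded rank-width, a $k$-crossbar can be found in time depending only on $k$.

Suppose that we are given a crossbar, an integer $N$, and a relation $\rho_c\subseteq[-N,N]^2$ for each terminal $c$. A {\em witness} is a pair $\lambda,\mu\in\Lambda(A)$, with all entries in $[-N,N]$, such that $\lambda$ vanishes on $P_1$, $\mu$ vanishes on $P_2$, and $(\lambda_c,\mu_c)\in\rho_c$ for every terminal $c$.

\begin{lemma}\label{le:encode}
From a $k$-crossbar in $A$ one can compute an integer $\kappa$ with the following property. Given a graph $G$ on $[1,n]$ with at least one edge, put $N=\kappa n^2$. One can compute, in time polynomial in $N$, non-empty relations $\rho_c$ that have a witness if and only if $G$ has a $k$-clique.
\end{lemma}

\begin{proof}
Index $X$ by $[1,k]$ and $Y$ by the pairs $i<j$. Define $T\in\Z^{Y\times X}$ by $(T\xi)_{ij}=n\xi_i+\xi_j$. By (C3) there is a $\delta$ with $W\diag(\delta)U=T$, and $\delta=n\delta'+\delta''$ with $\delta',\delta''$ independent of $G$. Let $\lambda(\xi)$ and $\mu(\zeta)$ be the extensions in (C1) and (C2). Choose a positive integer $\Delta$ that clears the denominators of the three linear maps that send $\xi$ to $\lambda(\xi)$, $\mu(\diag(\delta')U\xi)$ and $\mu(\diag(\delta'')U\xi)$. Let $\rho_c$ consist of the pairs $(s,t)\in[-N,N]^2$ such that
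\[
\begin{array}{ll}
s\in\{\Delta,2\Delta,\dots,n\Delta\} &\text{if }c\in X,\\
t=\delta_cs &\text{if }c\in Z,\\
t=\Delta(nv+v')\text{ for some adjacent vertices }v,v'\quad &\text{if }c\in Y.
\end{array}
\]
These relations are non-empty when $\kappa\geq2\Delta$.

In a witness we have $\lambda|_X=\Delta\xi$ with $\xi\in[1,n]^k$. Hence $\mu|_Y=\Delta W\diag(\delta)U\xi=\Delta T\xi$. The number $nv+v'$ determines the pair $(v,v')\in[1,n]^2$, so $\xi_1,\dots,\xi_k$ are pairwise adjacent. Conversely, if $\xi$ lists a clique, take $\lambda=\Delta\lambda(\xi)$ and $\mu=\Delta\mu(\diag(\delta)U\xi)$. These vectors are integral, and their entries are at most $n^2$ times a constant computable from the crossbar. They form a witness once $\kappa$ is large enough. \qed
\end{proof}

\section{Restricting only the scope}\label{sec:scope}

To {\em clone} a node $v$ of a hypergraph, we replace it, in the node set and in every hyperedge containing it, by a non-empty {\em block} of new nodes, and we add the block as a hyperedge. By cloning repeatedly we can replace $v$ by a block that carries any given laminar family. Let $\scope_D(\mathcal S)$ be the set of instances in $\scope(\mathcal S)$ with domain $D$.

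\begin{theorem}\label{th:scope}
Assume $\hyp$. Let $D$ be a finite set with $|D|\geq4$, and let $\mathcal S$ be a recursively enumerable class of hypergraphs closed under cloning. Then the following are equivalent:
\begin{enumerate}
\item $\filter(\scope_D(\mathcal S))$ is solvable in polynomial time.
\item $\mathcal S$ has bounded rank-width.
\end{enumerate}
\end{theorem}

To use Lemma~\ref{le:encode} we must restrict counts to arbitrary sets, although among constraints only offer intervals. We first do this inside a block. Assume $\{0,1,2,3\}\subseteq D$. The {\em profile} of an assignment is $(n_1,n_2,n_3)$, where $n_i$ is the number of variables with value $i$. An instance {\em realizes} a set $J\subseteq\Z^3$ if its scopes are laminar and the profiles of its solutions form a known translate of $J$. Let $e_1,e_2,e_3$ be the unit vectors.

\begin{lemma}\label{le:realize}
For $i\in\{1,2,3\}$ and non-empty $J\subseteq[-M,M]$, an instance over $D$ that realizes $\{je_i\mid j\in J\}$ can be built in time polynomial in $M$.
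\end{lemma}

\begin{proof}
A disjoint union of instances realizes the Minkowski sum of their sets. A constraint on all the variables of an instance intersects its set with a plane on which $\sum_{i\in R}n_i$ is constant. Both operations keep the scopes laminar. A single variable with a list of two values realizes $\{0,e_i\}$, $\{0,-e_i\}$ or $\{0,e_i-e_j\}$. Intersecting $\{0,e_1\}+\{0,-e_2\}+\{0,e_3\}$ with $n_1+n_2=0$ and $n_2+n_3=0$ gives $\{0,e_1-e_2+e_3\}$.

By symmetry and translation, assume $i=1$ and $J\subseteq[0,2M]$. We realize $J_j=\{0,je_1+e_2\}$ by induction on $j$. The set $J_0$ needs one variable. Adding $\{0,e_1-e_2+e_3\}$ to $J_j$ and imposing $n_2=0$ gives $\{0,(j+1)e_1+e_3\}$. Adding $\{0,e_2-e_3\}$ and imposing $n_3=0$ then gives $J_{j+1}$. Finally, intersect $\sum_{j\in J}J_j$ with $n_2=1$. The instance has $O(M^2)$ variables. \qed
\end{proof}

A terminal can be a hyperedge, and cloning does not let us attach anything to a hyperedge. We get around this by choosing the terminals with the following theorem of Balogh and Bollob\'as.

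\begin{lemma}[\cite{BB}]\label{le:traces}
For every $r$, every sufficiently large family of distinct sets has members $S_1,\dots,S_r$ for which there are elements $b_1,\dots,b_r$ in one of three patterns: $b_j\in S_i$ iff $i=j$; $b_j\in S_i$ iff $i\neq j$; or $b_j\in S_i$ iff $j\leq i$.
\end{lemma}

\begin{proof}[of Theorem~\ref{th:scope}]
Lemma~\ref{le:alg}(c) gives $(2)\Rightarrow(1)$. Suppose that the rank-width is unbounded, let $(G,k)$ be an instance of the clique problem, and put $\tau=\tau(k)$.

Take $H\in\mathcal S$ whose incidence matrix has a large set $C$ as in Lemma~\ref{le:crossbar}. For a coordinate $c$, let $S_c$ be $c$ if $c$ is a hyperedge and $\{c\}$ if $c$ is a node. No set arises from more than two coordinates. So Lemma~\ref{le:traces} gives $c_1,\dots,c_{2\tau}\in C$ and nodes $b_1,\dots,b_{2\tau}$ that form one of the three patterns with the sets $S_{c_i}$. For $u\in\Z^{V(H)}$, write $u(S)=\sum_{v\in S}u_v$. Depending on the pattern, we select terminals, a support for $u$, and equations for $u$:
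\[
\begin{array}{c|c|c|c}
\ \text{pattern}\ &\text{terminals}&\text{support}&\text{equations}\\ \hline
i=j & c_1,\dots,c_\tau & b_1,\dots,b_\tau & \text{none}\\
i\neq j & c_1,\dots,c_\tau & \ b_1,\dots,b_{\tau+1}\ & u(S_{c_{\tau+2}})=0\\
j\leq i & \ c_1,c_3,\dots,c_{2\tau-1}\ & b_1,\dots,b_{2\tau} & \ u(S_{c_{2i}})=0\ \ (1\leq i\leq\tau)
\end{array}
\]
In each case, if $u$ vanishes outside the support and satisfies the equations, then $u(S_{c_i})=\pm u_{b_i}$ for every terminal $c_i$. The sign is negative only in the second case. These $\tau$ entries of $u$ can be chosen freely. They determine the other entries, whose absolute values are at most $\tau$ times the largest of theirs. So the equations, together with restrictions on single entries of $u$, can make the values $u(S_c)$ at the terminals range independently over any prescribed non-empty finite sets.

By Lemma~\ref{le:crossbar}, the selected coordinates are the terminals of a $k$-crossbar. We find $H$, the pattern and the crossbar by enumerating $\mathcal S$, in time depending only on $k$. Take $N$ and $\rho_c$ from Lemma~\ref{le:encode}, and put $Q=2N+1$.

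Replace each node $v$ by a block made of three instances from Lemma~\ref{le:realize}, one for each $i$. Up to a known offset, the block has a profile $(x_v,y_v,u_v)$ whose entries range independently over sets of our choice. We let $x_v$ range over $[-N,N]$ and $y_v$ over $\{Qt\mid t\in[-N,N]\}$. The resulting hypergraph belongs to $\mathcal S$, and each $S_c$ has become one of its hyperedges. On these scopes we impose the following conditions, adding the offsets to the bounds:
\begin{itemize}
\item With range $\{1\}$: $|x(S_c)|\leq N$ for every coordinate $c$, and $x(S_c)=0$ for $c\in P_1$.
\item With range $\{2\}$: $|y(S_c)|\leq QN$ for every coordinate $c$, and $y(S_c)=0$ for $c\in P_2$.
\item With range $\{3\}$: the equations of the table. We choose the sets for the $u_v$ so that, at each terminal $c$, $u(S_c)$ ranges over $\{-s-Qt\mid(s,t)\in\rho_c\}$.
\item With range $\{1,2,3\}$: $x(S_c)+y(S_c)+u(S_c)=0$ for each terminal $c$.
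\end{itemize}
Put $\lambda_c=x(S_c)$ and $\mu_c=y(S_c)/Q$. The map $(s,t)\mapsto s+Qt$ is injective on $[-N,N]^2$. Hence $x$ and $y$ extend to a solution exactly when $(\lambda,\mu)$ is a witness. So the instance has a solution if and only if $G$ has a $k$-clique. It is built in time $f(k)n^{O(1)}$. \qed
\end{proof}

The number four cannot be lowered.

\begin{proposition}\label{pr:three}
There is a decidable class $\mathcal S$, closed under cloning and of unbounded rank-width, such that $\filter(\scope_D(\mathcal S))$ is solvable in polynomial time whenever $|D|\leq3$.
\end{proposition}

\section{A dichotomy for closed sets}\label{sec:closed}

We now turn to sets of instances in which scopes, ranges and lists may be restricted together, and the domain need not be bounded. A set of instances is {\em closed} if it is closed under renaming variables and values and under the following operations.
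\begin{itemize}
\item {\em Changing bounds.} Replace the bounds of a constraint by any others.
\item {\em Cloning.} Replace a variable $v$ by a non-empty block $B$ of variables that have the list of $v$ and lie in the same scopes. For each $d\in L(v)$, add a constraint with scope $B$ and range $\{d\}$.
\item {\em Joining.} Take the union of two instances with disjoint variables and disjoint domains. Choose a constraint in each, with scopes $S_1,S_2$ and ranges $R_1,R_2$. Add a constraint with scope $S_1\cup S_2$ and range $R_1\cup R_2$.
\end{itemize}
The count of the constraint added by a join is the sum of the two chosen counts.

\begin{example}
On matrices, a join is a combination of $2$-sums, and so is the cloning of a variable with two values. Hence the instances with lists of size at most two and a totally unimodular matrix form a closed set. So do those with lists of size at most two and rank-width at most $w$, for each $w\geq1$. Neither set contains the other.
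\end{example}

\begin{theorem}\label{th:closed}
Assume $\hyp$, and let $\mathcal I$ be a recursively enumerable closed set of instances. Then the following are equivalent:
\begin{enumerate}
\item $\filter(\mathcal I)$ is solvable in polynomial time.
\item The matrices $A(I)$, $I\in\mathcal I$, are all totally unimodular, or their rank-width is bounded.
\end{enumerate}
\end{theorem}

Closure under joins cannot be omitted. Boolean instances in which every variable lies in at most two scopes, together with their clones, are degree-constrained subgraph problems and can be solved by matching. They satisfy neither alternative in (2).

A {\em port} of an instance is a constraint together with an integer offset. Its {\em value} is the count minus the offset. An instance {\em represents} a matrix $A$ {\em with radius $M$} if it has a port for each coordinate of $A$, the values of these ports in any solution form a vector of $\Lambda(A)$, and every vector of $\Lambda(A)$ with entries in $[-M,M]$ occurs in this way. A {\em doubler of radius $M$} is an instance with two ports $p,p'$ such that $p$ can take every value in $[-M,M]$, and either $p'=2p$ in all solutions or $p'=-2p$ in all solutions.

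\begin{lemma}\label{le:represent}
Let $I$ be an instance. By cloning and changing bounds one obtains an instance that represents $A(I)$ with radius $M$. If $A(I)$ is not totally unimodular, one also obtains a doubler of radius $M$. For fixed $I$, both have $O(M)$ variables.
\end{lemma}

\begin{proof}
Clone each variable $v$ into a block of $M|L(v)|$ variables, and make all bounds vacuous. Let $x_{v,d}$ be the number of occurrences of $d$ in the block, minus $M$. The $x_{v,d}$ with $d\neq d_v$ are the ports for the columns. The port for the row of $v$ is $x_{v,d_v}=-\sum_{d\neq d_v}x_{v,d}$. The original constraints, with suitable offsets, are the ports for the other rows. A vector of $\Lambda(A(I))$ occurs as soon as all $x_{v,d}\geq-M$. This proves the first claim.

Suppose that $A(I)$ is not totally unimodular, and let $A'$ be a smallest square submatrix whose determinant is not $0$ or $\pm1$. A $\{-1,0,1\}$ matrix with no subdeterminant $\pm2$ is totally unimodular \cite[Theorem 19.3]{Schrijver}. So $\det A'=\pm2$, and the inverse of $A'$ has entries in $\{0,\pm\frac12\}$. Choose a non-zero entry $(j,i)$ of the inverse. In the representation, fix to $0$ the columns outside $A'$ and the rows of $A'$ other than $i$. Let $p$ be the port of column $j$ and $p'$ the port of row $i$. The values at the columns of $A'$ are now $p'$ times column $i$ of the inverse. Thus $p'=\pm2p$, with a fixed sign. Every integer $p$ gives an integral vector with entries $O(|p|)$, so a representation of radius $O(M)$ yields the doubler. \qed
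\end{proof}

\begin{lemma}\label{le:lists}
Let $p$ be a port of an instance and let $J\subseteq[-M,M]$, where $M\geq2$. The condition $p\in J$ can be imposed by changing bounds and joining $O(M\log M)$ doublers of radius $4M$. Every join is between two ports.
\end{lemma}

\begin{proof}
Impose $p\in[-M,M]$, and choose $j$ with $2M<2^j\leq4M$. Take $j$ doublers, with ports $p_i,p'_i$. Impose $p_1\in[0,1]$, and use joins to impose $p'_i+p_{i+1}=0$ for $i<j$. The last port then takes exactly two values, which differ by $2^j$. After a change of offset it is a port $q$ with values $0$ and $2^j$.

For $a\in[-M,M]$, join a fresh copy of this chain to the instance and impose
\[
a+1\leq p+q\leq a+2^j-1 .
\]
If $p>a$, this holds with $q=0$. If $p<a$, it holds with $q=2^j$. If $p=a$, it fails for both. Repeat for every $a\in[-M,M]\setminus J$. \qed
\end{proof}

It remains to pack the two vectors of a witness into one.

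\begin{lemma}\label{le:pack}
Let $A$ have a $k$-crossbar. Given a graph $G$ on $[1,n]$ with at least one edge, one can compute, in time $f(A)n^{O(1)}$ with $f$ computable, a number $M\leq f(A)n^4$ and a set $J_c\subseteq[-M,M]$ for each coordinate $c$, such that $G$ has a $k$-clique if and only if $\Lambda(A)$ meets $\prod_cJ_c$.
\end{lemma}

\begin{proof}
Take $N$ and $\rho_c$ from Lemma~\ref{le:encode}. Let $\nu$ be the number of columns of $A$, and put $Q=(\nu+2)N$ and $M=(Q+1)N$. Let $J_c$ consist of the numbers $s+Qt$ with $s,t\in[-N,N]$ such that $s=0$ if $c\in P_1$, $t=0$ if $c\in P_2$, and $(s,t)\in\rho_c$ if $c$ is a terminal.

A witness $(\lambda,\mu)$ gives the vector $\lambda+Q\mu$ in the intersection. Conversely, write a vector of the intersection as $\lambda+Q\mu$ according to the definition of the sets $J_c$. For every row $h$,
\[
\Bigl(\lambda_h-\sum_jA_{hj}\lambda_j\Bigr)+Q\Bigl(\mu_h-\sum_jA_{hj}\mu_j\Bigr)=0 .
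\]
The first bracket has absolute value at most $(\nu+1)N<Q$, so both brackets vanish. Hence $\lambda,\mu\in\Lambda(A)$, and they form a witness. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:closed}]
Lemma~\ref{le:alg}(a,b) gives $(2)\Rightarrow(1)$. Suppose that (2) fails, and fix $I_0\in\mathcal I$ whose matrix is not totally unimodular. Given $(G,k)$, enumerate $\mathcal I$ until an instance $I$ appears whose matrix has a $k$-crossbar. Lemma~\ref{le:crossbar} guarantees that this happens. Compute $M$ and the sets $J_c$ by Lemma~\ref{le:pack}. By Lemma~\ref{le:represent}, obtain from $I$ a representation of $A(I)$ with radius $M$, and from $I_0$ a doubler of radius $4M$. By Lemma~\ref{le:lists}, restrict the port of each coordinate $c$ to $J_c$. The resulting instance belongs to $\mathcal I$, is built in time $f(k)n^{O(1)}$, and has a solution if and only if $G$ has a $k$-clique. \qed
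\end{proof}

\section{Some applications}\label{sec:applications}

\subsection{Closed sets containing the GCC constraint}

A GCC is an instance in which every scope is $V$ and every range is a singleton. R\'egin \cite{Regin} and Dalmau \cite{Dalmau} studied which among constraints can be combined with it. For closed sets the answer is exact, and it needs neither enumerability nor parameterized complexity.

\begin{corollary}
Let $\mathcal I$ be a closed set that contains every GCC. If all its matrices are totally unimodular, then $\filter(\mathcal I)$ is solvable in polynomial time. Otherwise it is NP-hard.
\end{corollary}

\begin{proof}
The first claim is Lemma~\ref{le:alg}(a). In the other case, Lemmas \ref{le:represent} and \ref{le:lists} let us restrict the counts of a GCC to arbitrary sets, and this problem is NP-hard \cite{QLBG}. Explicitly, take an instance of exact cover by $3$-sets \cite{GJ}. Use the elements as variables and the sets as values, let the list of an element consist of the sets containing it, and restrict every count to $\{0,3\}$. \qed
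\end{proof}

\subsection{A bounded number of ranges}

Write $\filter(\mathcal S,\mathcal R)$ for $\filter(\scope(\mathcal S)\cap\range(\mathcal R))$. A {\em split} of a hypergraph $K\in\mathcal R$ with node set $D$ is a partition $\{R,D\setminus R\}$ with $R\in E(K)$ and $\emptyset\neq R\neq D$. If no member of $\mathcal R$ has a split, the problem is trivial. A {\em join} of two hypergraphs is their disjoint union with an extra hyperedge $h_1\cup h_2$, where $h_i$ is a hyperedge of the $i$th hypergraph.

\begin{theorem}\label{th:few}
Assume $\hyp$. Let $\mathcal S$ be a recursively enumerable class of hypergraphs closed under cloning and joins. Suppose that the largest number of splits of a member of $\mathcal R$ is $s$, with $1\leq s<\infty$. Then the following are equivalent:
\begin{enumerate}
\item $\filter(\mathcal S,\mathcal R)$ is solvable in polynomial time.
\item $\mathcal S$ has bounded rank-width, or $s=1$ and every member of $\mathcal S$ is totally unimodular.
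\end{enumerate}
\end{theorem}

For classes closed under joins, this settles the two domain sizes that Theorem~\ref{th:scope} leaves out. Totally unimodular scopes give additional tractable classes over two values, and none over three.

\subsection{An unbounded number of ranges}

A family of splits is a {\em star} if one can choose a side of each split so that the chosen sides are pairwise disjoint. A hypergraph is a star if its splits form one. For example, the ranges of a GCC form a star. Deleting a value means removing it from the node set and from every hyperedge.

\begin{theorem}\label{th:many}
Let $\mathcal S$ be a non-empty class of hypergraphs closed under cloning. Let $\mathcal R$ be closed under deleting values and have members with arbitrarily many splits. If every member of $\mathcal S$ is laminar, and the members of $\mathcal R$ that are not stars have a bounded number of splits, then $\filter(\mathcal S,\mathcal R)$ is solvable in polynomial time. Otherwise it is NP-hard.
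\end{theorem}

Thus, in the tractable cases of Theorem~\ref{th:many}, every instance with sufficiently many splits is covered by the flow algorithm of \cite{Dalmau}, once some ranges have been complemented.

\begin{thebibliography}{99}

\bibitem{BB} J. Balogh and B. Bollob\'as. Unavoidable traces of set systems. {\em Combinatorica} 25, 2005.

\bibitem{BM} H.-J. Bandelt and H. M. Mulder. Distance-hereditary graphs. {\em J. Combin. Theory Ser. B} 41, 1986.

\bibitem{BC} N. Beldiceanu and E. Contejean. Introducing global constraints in CHIP. {\em Math. Comput. Modelling} 20, 1994.

\bibitem{CJTZ} D. A. Cohen, P. G. Jeavons, E. Thorstensen and S. \v{Z}ivn\'y. Tractable combinations of global constraints. In {\em CP}, 2013. arXiv:1307.2867.

\bibitem{CZ} M. C. Cooper and S. \v{Z}ivn\'y. Tractable triangles and cross-free convexity in discrete optimisation. {\em J. Artif. Intell. Res.} 44, 2012.

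\bibitem{CG} W. H. Cunningham and J. Geelen. On integer programming and the branch-width of the constraint matrix. In {\em IPCO}, 2007.

\bibitem{Dalmau} V. Dalmau. Conjunctions of among constraints. arXiv:1706.05059, 2017.

\bibitem{EGKO} E. Eiben, R. Ganian, D. Knop and S. Ordyniak. Unary integer linear programming with structural restrictions. In {\em IJCAI}, pages 1284--1290, 2018.

\bibitem{FG} J. Flum and M. Grohe. {\em Parameterized Complexity Theory}. Springer, 2006.

\bibitem{FPRS} F. V. Fomin, F. Panolan, M. S. Ramanujan and S. Saurabh. On the optimality of pseudo-polynomial algorithms for integer programming. arXiv:1607.05342.

\bibitem{GJ} M. R. Garey and D. S. Johnson. {\em Computers and Intractability}. Freeman, 1979.

\bibitem{GGW} J. Geelen, B. Gerards and G. Whittle. Excluding a planar graph from GF$(q)$-representable matroids. {\em J. Combin. Theory Ser. B} 97, 2007.

\bibitem{Grohe} M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. {\em J. ACM} 54, 2007.

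\bibitem{KEKM} M. Kutz, K. Elbassioni, I. Katriel and M. Mahajan. Simultaneous matchings: hardness and approximation. {\em J. Comput. Syst. Sci.} 74, 2008.

\bibitem{Lenstra} H. W. Lenstra, Jr. Integer programming with a fixed number of variables. {\em Math. Oper. Res.} 8, 1983.

\bibitem{Oum} S. Oum. Rank-width and vertex-minors. {\em J. Combin. Theory Ser. B} 95, 2005.

\bibitem{OS} S. Oum and P. Seymour. Approximating clique-width and branch-width. {\em J. Combin. Theory Ser. B} 96, 2006.

\bibitem{Oxley} J. Oxley. {\em Matroid Theory}, second edition. Oxford University Press, 2011.

\bibitem{QLBG} C.-G. Quimper, A. L\'opez-Ortiz, P. van Beek and A. Golynski. Improved algorithms for the global cardinality constraint. In {\em CP}, 2004.

\bibitem{RW} B. Rankov and A. Wittneben. Spectral efficient protocols for half-duplex fading relay channels. {\em IEEE J. Sel. Areas Commun.} 25, 2007.

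\bibitem{Regin} J.-C. R\'egin. Combination of among and cardinality constraints. In {\em CPAIOR}, 2005.

\bibitem{Schrijver} A. Schrijver. {\em Theory of Linear and Integer Programming}. Wiley, 1986.

\end{thebibliography}

\section*{Appendix A: The tractable cases}

\subsection*{Proof of Lemma~\ref{le:alg}}

Forcing a variable to take a value amounts to fixing one coordinate. So in (a) and (b) it suffices to decide whether some $0/1$ vector $x$ puts $(x,A(I)x)$ in a given box.

(a) As noted in \cite{Dalmau}, the linear relaxation is an integral polytope \cite[Chapter 19]{Schrijver}, so linear programming decides the question.

(b) We use dynamic programming in the manner of \cite{CG,EGKO}. Let $A=A(I)$ have row set $E$ and column set $F$. Compute a decomposition of width at most $3w+1$ in polynomial time \cite{OS}, and root it. For the set $X$ of coordinates below a node, store the pairs of integer vectors $(\alpha,\beta)$, indexed by $E\setminus X$ and $E\cap X$ respectively, that satisfy two conditions:
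\begin{itemize}
\item $\beta$ has equal entries on equal rows of $A[E\cap X,F\setminus X]$, and $\|\beta\|_\infty\leq|F\setminus X|$.
\item For some $x\in\{0,1\}^{F\cap X}$ within its bounds, $\alpha=A[E\setminus X,F\cap X]x$, and $A[E\cap X,F\cap X]x+\beta$ is within the bounds of the rows in $X$.
\end{itemize}
Each cut matrix has at most $3^{3w+1}$ distinct rows, so there are polynomially many pairs. The leaves are immediate. If $X$ has children $X_1,X_2$, then a pair satisfying the first condition is stored exactly when the children store pairs $(\alpha_1,\beta_1)$ and $(\alpha_2,\beta_2)$ with
\[
\alpha=\alpha_1+\alpha_2\text{ on }E\setminus X,\quad \beta_1=\beta+\alpha_2\text{ on }E\cap X_1,\quad \beta_2=\beta+\alpha_1\text{ on }E\cap X_2 .
\]
There is a solution if and only if the root stores a pair.

(c) Merge values that no range distinguishes. This leaves $|D|\leq2^s$. A value of $L(v)$ occurs in a solution exactly when its class does. Also merge constraints with the same scope and range. Take a decomposition of the scope hypergraph of width at most $w$. Replace the leaf of each variable by a subtree holding its row and columns, and the leaf of each scope by a subtree holding its at most $s$ rows. The new subtrees have bounded size, so their edges have bounded connectivity. At an old edge, the rows of variables vanish in the cut matrices. The row of a constraint in a cut matrix is determined by its range and by the row of its scope in the old cut matrix. So each cut matrix has at most $s3^w+1$ distinct rows, and (b) applies.

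(d) Use a $0/1$ unknown for each pair $(v,d)$. The sets $S\times R$ form a laminar family, and so do the sets $\{v\}\times D$. The union of two laminar families has a network matrix, which is totally unimodular, and the flow algorithm of \cite[Sections 5 and 6.4]{Dalmau} applies. \qed

\subsection*{Proof of Proposition~\ref{pr:three}}

Let $\mathcal S$ consist of the hypergraphs with $n\geq4$ nodes that are obtained by repeated cloning from a hypergraph with $k\leq\log_2\log_2n$ nodes. This class is decidable and closed under cloning. Every incidence matrix is a submatrix of the matrix of some member, so the rank-width is unbounded.

The variables of an instance fall into $k$ original blocks, which are not given to us. Each scope is either a union of these blocks, or lies inside one block and crosses no scope. Start with the partition $\{V\}$. Refine it by a scope $S$ whenever $S$ is not a union of parts and, in addition, $S$ crosses some scope or meets two parts. By induction, every such $S$ and every part is a union of original blocks. So we end with at most $k$ parts. Each scope is then a union of parts, or lies inside one part and crosses no scope.

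As $|D|\leq3$, we may assume that all ranges are singletons. Take the linear relaxation with an unknown for each pair $(v,d)$, and require only that the total of each value in each part be an integer. This mixed program has at most $3k$ integer unknowns, so it can be solved in time $2^{k^{O(1)}}$ times a polynomial \cite{Lenstra}, which is polynomial. Fixing these integers determines the count of every constraint whose scope is a union of parts. What remains is a totally unimodular system as in Lemma~\ref{le:alg}(d). Hence the mixed program is feasible if and only if the instance has a solution. To filter, repeat the test with one list reduced to a single value. \qed

\section*{Appendix B: Proofs of Section~\ref{sec:applications}}

A bipartite graph with no induced cycle of length at least six and no induced $2\times3$ grid is distance-hereditary \cite{BM}, and such graphs have rank-width at most one \cite{Oum}. So every class of hypergraphs of unbounded rank-width has a member that contains, after restriction to some nodes and hyperedges, one of the following:
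\begin{itemize}
\item a {\em cycle}: hyperedges $h_i=\{v_i,v_{i+1}\}$ for $1\leq i\leq r$, where $r\geq3$ and $v_{r+1}=v_1$;
\item a {\em domino}: hyperedges $\{v_1,v_2\}$, $\{v_2,v_3\}$ and $\{v_1,v_2,v_3\}$.
\end{itemize}
Both contain crossing hyperedges. In particular, laminar hypergraphs have bounded rank-width.

\subsection*{Proof of Theorem~\ref{th:few}}

$(2)\Rightarrow(1)$. Bounded rank-width is covered by Lemma~\ref{le:alg}(c). If $s=1$, merge indistinguishable values so that $|D|\leq2$. Then $A(I)$ is obtained from a submatrix of the incidence matrix of a member of $\mathcal S$ by repeating rows, changing signs of rows and columns, and adding zero rows and signed unit rows. These operations preserve total unimodularity, so Lemma~\ref{le:alg}(a) applies.

$(1)\Rightarrow(2)$. Suppose that (2) fails. Fix $K\in\mathcal R$ with $s$ splits, a side $R$ of one of them, and values $a\in R$ and $o\notin R$. All our instances will have domain $V(K)$, and all ports will have range $R$. A join of hypergraphs then provides a scope whose $R$-count is, up to the offsets, the sum of two ports. This is all that Lemma~\ref{le:lists} uses.

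Given $H\in\mathcal S$, clone every node into $2M$ variables with list $\{a,o\}$. The $R$-counts of the blocks and hyperedges represent the incidence matrix of $H$ with radius $M$. Since the rank-width of $\mathcal S$ is unbounded, the reduction in the proof of Theorem~\ref{th:closed} goes through as soon as we have doublers. If some member of $\mathcal S$ is not totally unimodular, the proof of Lemma~\ref{le:represent} supplies them.

Otherwise $s\geq2$, and some $H\in\mathcal S$ contains a domino or a cycle. The cycle is even, because odd cycles are not totally unimodular. Two distinct splits cut the domain into at least three non-empty pieces. So we can choose their sides $R,R'$ and values
\[
a\in R\setminus R',\qquad b\in R'\setminus R,\qquad o\notin R\cup R'.
\]
Clone the nodes of the domino or cycle into blocks of $2M$ variables, and fix all other variables by singleton lists. Each block will have a list of two values. Let $\alpha(S)$ and $\beta(S)$ be the $R$-count and the $R'$-count of $S$, measured from the assignment that divides every block equally between its two values. Write $\alpha_i,\beta_i$ for the block of $v_i$. The lists $\{a,o\}$, $\{b,o\}$ and $\{a,b\}$ force $\beta_i=0$, $\alpha_i=0$ and $\alpha_i=-\beta_i$, respectively.

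For a domino, give the blocks of $v_1,v_3$ the list $\{a,b\}$ and the block of $v_2$ the list $\{b,o\}$. Impose $\beta_1+\beta_2=0$ and $\beta_2+\beta_3=0$. Then $\alpha_3=\alpha_1$, and the third hyperedge has value $\alpha_1+\alpha_2+\alpha_3=2\alpha_1$.

For an even cycle, give the block of $v_2$ the list $\{b,o\}$, the block of $v_3$ the list $\{a,b\}$, and the other blocks the list $\{a,o\}$. Join $h_1$ with a block $B$ of $2M$ variables with list $\{a,b\}$, taken from a disjoint member of $\mathcal S$. Impose $\alpha(h_1\cup B)=\beta(h_1\cup B)=0$, which gives $\beta_2=-\alpha_1$. Impose $\beta(h_2)=0$, which gives $\alpha_3=-\alpha_1$. Finally, impose $\alpha(h_i)=0$ for $3\leq i<r$. Since $r$ is even, $\alpha_r=\alpha_1$, and so $\alpha(h_r)=2\alpha_1$.

In both cases every $\alpha_1\in[-M,M]$ extends to a solution, so we have a doubler of radius $M$. \qed

\subsection*{Proof of Theorem~\ref{th:many}}

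Two distinct splits have at most one pair of disjoint sides. Suppose that every subfamily of at most three splits is a star. Then the side of a split that is chosen together with another split does not depend on the other split, and the whole family is a star. Hence stars can be recognized in polynomial time, and a family that is not a star has a subfamily of at most three splits that is not a star.

For the tractable case, check the constraints with range $\emptyset$ or $D$ directly. If the other ranges form a star, complement them where necessary and apply Lemma~\ref{le:alg}(d). If they do not, their number is bounded and Lemma~\ref{le:alg}(c) applies.

For hardness we reduce from three-dimensional matching \cite{GJ}. We are given disjoint sets $E_1,E_2,E_3$ of equal size and a set $T\subseteq E_1\times E_2\times E_3$, and we ask for a subset of $T$ that covers each element exactly once. We may assume that every element $e$ lies in $\deg(e)\geq1$ triples.

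\medskip\noindent
{\em Case 1: some $H\in\mathcal S$ has crossing hyperedges $h,h'$.} This is close to the known hardness of two overlapping all-different constraints \cite{KEKM}. By Lemma~\ref{le:traces} and closure under deleting values, one of the three patterns occurs for every $r$ in a member of $\mathcal R$ with exactly $r$ values. In each pattern, the counts of the $r$ ranges on a given scope determine the number of occurrences of each value there. So we can prescribe these numbers.

Use the triples as values. Clone a node of $h\setminus h'$, a node of $h\cap h'$ and a node of $h'\setminus h$, so that their blocks contain sets $B_1$, $B_2$ and $B_3$ as follows. The set $B_2$ has one variable for each $e\in E_2$. For $i=1,3$, the set $B_i$ has $\deg(e)-1$ variables for each $e\in E_i$. The list of a variable of $e$ consists of the triples containing $e$. Fix all other variables by singleton lists. Using $h$ and $h'$, require each triple to occur exactly once in $B_1\cup B_2$ and exactly once in $B_2\cup B_3$.

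In a solution, the variables of each $e\in E_1\cup E_3$ leave exactly one triple containing $e$ to $B_2$. So the triples taken by $B_2$ cover each element exactly once. Conversely, every such set of triples extends to a solution.

\medskip\noindent
{\em Case 2: members of $\mathcal R$ that are not stars have arbitrarily many splits.} In such a member, fix at most three splits that do not form a star. Take a long pattern of ranges $F_i$ and values $f_i$ from Lemma~\ref{le:traces}. Pass to a subsequence in which all $f_i$ lie on the same side of each fixed split. The opposite sides are not pairwise disjoint. So two of them, $R_1$ and $R_2$, admit values $p\in R_1\cap R_2$ and $q\in R_2\setminus R_1$. Pass to a subsequence in which $F_i\cap\{p,q\}$ is constant, and delete all values other than $p$, $q$ and the $f_i$.

Up to complement we now have the ranges $\{p\}$, $\{p,q\}$ and $F_i$. There are finitely many types of such configurations, so one type occurs in $\mathcal R$ with any number of values $f_i$. With these ranges we can again prescribe the number of occurrences of each value on a scope.

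Use a value $f_e$ for each element $e$. For each triple $(e_1,e_2,e_3)$ take variables $v_1,v_2,v_3$ with lists $\{q,f_{e_1}\}$, $\{p,f_{e_2}\}$, $\{p,f_{e_3}\}$, and impose
\[
\among(\{v_1,v_2\},\{p,q\},1,1),\qquad \among(\{v_1,v_2,v_3\},\{p\},1,1).
\]
The three variables must take the values $(f_{e_1},p,f_{e_3})$, in which case the triple is selected, or the values $(q,f_{e_2},p)$. On the set of all these variables, require one occurrence of $f_e$ for $e\in E_1\cup E_3$, and $\deg(e)-1$ occurrences for $e\in E_2$. Also require $|T|$ occurrences of $p$ and $|T|-|E_1|$ occurrences of $q$. These requirements hold exactly when the selected triples cover each element once. The scopes are laminar, so they can be obtained by repeatedly cloning one node of any member of $\mathcal S$. \qed

\end{document}
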